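# A Quadratic Neuron Earns a Square Root: On the Limits of Parametric Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic neuron of Fan *et al.* has $3d+3$ parameters, whereas a general quadratic polynomial on $\mathbb R^d$ has about $d^2/2$. It represents an axis-parallel ellipsoid exactly, and it has been recommended for targets with round boundaries. This raises a question: *how much of its advantage survives when the boundary is tilted?* We show that a square root survives. To resolve a smooth curved boundary at scale $1/\lambda$ with one hidden layer, the number of conventional neurons needed has order $\lambda^{d-1}$. For quadratic neurons, order $\lambda^{(d-1)/2}$ always suffices. For a generically tilted ellipsoid with distinct axes, order $\lambda^{\lfloor d/2\rfloor-3}$ is necessary, whatever the weights and the activation. For every smooth quadric in almost every orientation, we determine the exponent up to an absolute additive constant. Finally, with polynomially bounded weights, no semialgebraic design of a quadratic ReLU neuron with $o(d^2)$ parameters improves the leading term $d/2$ of the exponent.

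## 1 Introduction

A full quadratic neuron is too expensive to use at scale, so practical designs keep only $O(d)$ parameters. Fan *et al.* [1], [2] keep one product of affine functions and one weighted sum of squares. In [1] they build a Barron space for this neuron and show that its members are approximated at a dimension-free rate. They also observe that one neuron separates concentric hyperspheres in every dimension tested, and they single out circular features as the strength of the design.

The sum of squares, however, is tied to the coordinate axes. A sphere conceals this dependence because it looks the same in every orientation. *When the boundary is tilted, how many conventional neurons does a quadratic network still save, and could another economical design save more?*

One example displays the answer. Let
$$f(x)=\sigma\Big(1-\sum_{i=1}^d x_i^2/a_i^2\Big),\qquad 0<a_1<\dots<a_d<1,\tag{1}$$
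where $\sigma$ is the ReLU. This is a single quadratic neuron. Approximating it to $L^2$ error $\epsilon$ on the unit ball takes order $\epsilon^{-2(d-1)/3}$ conventional neurons. After almost any rotation of the input, it takes between order $\epsilon^{-(d-7)/3}$ and order $\epsilon^{-(d-1)/3}$ *quadratic* neurons. The curse of dimensionality returns with half its exponent.

Our contributions are threefold:

- We prove a square-root law for smooth curved boundaries, with no restriction on weights or activations in the lower bounds (Theorems 1–3). As a consequence, the Barron space of [1] is not rotation invariant for $d\ge14$.
- For a quadric in generic orientation, we show that the exponent of $\lambda$ is $\min(r_0,d/2)+O(1)$, where $r_0$ counts the eigenvalues that differ from the most repeated one (Theorem 4).
- We show that, with polynomially bounded weights, every design with $p$ quadratic parameters has exponent at least $(d-1-\lceil\sqrt{2p}\rceil)/2$ on almost every quadric (Theorem 5). The neuron of [1] is therefore optimal to leading order among designs with $p=o(d^2)$.

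## 2 Related Works

**Quadratic neurons.** Table 1 lists several designs and the exponents proved here. Exponential separations involving quadratic networks appear in [3], [4]. They concern specially constructed targets as $d$ grows and do not determine a rate in $\epsilon$. The comparison of Barron spaces in [1] uses an inverse theorem for networks of bounded norm, and it gives no rate for conventional networks.

*Table 1. Exponent of $\lambda$ in the number of neurons needed for almost every centred ellipsoid inside the unit ball. Biases are omitted.*

| Pre-activation | Exponent |
|---|---|
| $w^\top x$ | $d-1$ |
| $(w_1^\top x)(w_2^\top x)$, with or without $w_3^\top x$ [5], [6] | between $d-3$ and $d-1$ |
| $(w_1^\top x)(w_2^\top x)+w_3^\top(x\odot x)$ [1], [2] | between $\lfloor d/2\rfloor-3$ and $(d-1)/2$ |
| any design of dimension $p$, polynomially bounded weights | at least $(d-1-\lceil\sqrt{2p}\rceil)/2$ |
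| $x^\top Wx+w^\top x$ | $0$ |

**Lower bounds for shallow networks.** Depth separation for radial functions and ellipsoids goes back to [7], [8]. Sharp worst-case rates over Sobolev balls are known for sums of univariate and multivariate ridge functions [9], [10]. Radial targets are treated in [11], which is the closest precedent for our conventional rate. All these results concern units that see a few *linear* features of the input. They do not apply to a quadratic neuron, which can represent a ball exactly.

**Approximation of curved edges.** Covering an edge by pieces whose thickness is the square of their length is the principle of curvelets [12]. Erb, Hangelbroek and Ron [13] transferred planar curvelet rates to Gaussians with arbitrary covariance, spending more terms on the larger pieces. Our upper bound uses both ideas. What it adds is that the neuron of [1] supplies the required shapes with $O(d)$ parameters. The main new content of this paper is the lower bounds for quadratic neurons.

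## 3 Theory of the Square-Root Law

### 3.1 Preliminaries

A conventional neuron is $\sigma(w^\top x+b)$. A quadratic neuron is
$$\sigma\big((w_1^\top x+b_1)(w_2^\top x+b_2)+w_3^\top(x\odot x)+b_3\big).\tag{2}$$
A network is a linear combination of neurons. We fix $d\ge8$ and let $\Omega$ be the open unit ball of $\mathbb R^d$. All statements concern sufficiently small $\epsilon$. Constants in $\lesssim$ may depend on $d$, the target and fixed auxiliary choices, but not on $\epsilon$ or the network.

**Definition 1 (Targets).** A function $F\in C^\infty(\mathbb R^d)$ is *regular* if $\Sigma=\{F=0\}\cap\Omega$ is nonempty and $\nabla F\ne0$ wherever $F=0$. Its targets are $f=\sigma_\beta(F)$, $\beta\in\{0,1\}$, where $\sigma_0=\mathbf 1_{(0,\infty)}$ and $\sigma_1=\sigma$.

Thus $\beta=0$ gives a segmentation mask. Regularity implies that, within any fixed ball, the set $\{|F|\le h\}$ has volume $O(h)$.

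**Definition 2 (Cost).** Let $N_C(f,\epsilon)$ and $N_Q(f,\epsilon)$ be the least numbers of conventional and quadratic neurons in a network $g$ with $\|f-g\|_{L^2(\Omega)}\le\epsilon$. Define the *resolution* $\lambda$ by
$$\epsilon=\lambda^{-\beta-1/2}.$$

We use three classical results.

**Proposition 1 (Maurey; see [14]).** Suppose $g=\int u\,d\nu(u)$ in a Hilbert space and $\int\|u\|\,d|\nu|\le M$. Then $g$ is within $M/\sqrt m$ of a combination $\sum_{i\le m}c_iu_i$ of these elements with $|c_i|\|u_i\|\le M/m$.

**Proposition 2 (Jackson; see [15]).** Let $Y$ be a cube, and let $\Pi_k$ be the orthogonal projection of $L^2(Y)$ onto the polynomials of degree at most $k$. Then $\|u-\Pi_ku\|_{L^2(Y)}\le C_Nk^{-N}\|u\|_{H^N(Y)}$ for $k,N\ge1$.

**Proposition 3 (Hörmander [16]).** Let $\varphi(y,z)$ be smooth and real, and let $a\in C_c^\infty$. Suppose $\nabla_y\nabla_z^\top\varphi$ has rank at least $\kappa$ on the support of $a$. Then the operator with kernel $ae^{i\mu\varphi}$ has $L^2$ norm $O(\mu^{-\kappa/2})$ for $\mu\ge1$.

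The usual statement has a nonsingular $\kappa\times\kappa$ mixed Hessian. The version above follows by a partition of unity and by freezing the other variables.

### 3.2 Efficiency: Smooth Boundaries

The neuron (2) has no free linear term once its product is used as a square. The first lemma recovers that term.

**Lemma 1.** Let $q(x)=a|x|^2-(v^\top x)^2+\ell^\top x+b$. For every $s>0$, the function $\sigma(q(x)+s^2(\ell^\top x)^2)$ is a quadratic neuron.

*Proof.* Its pre-activation equals
$$\Big(s\ell^\top x+v^\top x+\tfrac1{2s}\Big)\Big(s\ell^\top x-v^\top x+\tfrac1{2s}\Big)+a|x|^2+b-\tfrac1{4s^2}.\qquad\square$$

A *bump family* is a family of smooth functions supported in a fixed ball $\{|u|\le L\}$, with uniform bounds on the derivatives of each order.

**Lemma 2.** Let $0<\delta\le1$. Each member $\phi$ of a bump family on $\mathbb R^d$ is within $\delta$ in $L^2$ of a combination of $O(\delta^{-2.1})$ functions $\sigma(\rho^2-|u-v|^2)$ supported in $\{|u|\le L+1\}$. The coefficients are polynomially bounded in $1/\delta$.

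*Proof.* Let $b_\rho$ be $\sigma(\rho^2-|u|^2)$ normalized to have integral one, and put $N=10d$. Then
$$\phi-\sum_{l=1}^N(-1)^{l+1}\binom Nl\phi*b_{l\rho}=\int\sum_{l=0}^N(-1)^l\binom Nl\phi(\cdot-l\rho v)\,b_1(v)\,dv=O(\rho^N).$$
Take $\rho=c\delta^{1/N}$, with $c$ so small that $N\rho\le1$ and this error is at most $\delta/2$ in $L^2$. The convolutions are mixtures of translates of the $b_{l\rho}$. Proposition 1 applies with $M\lesssim\rho^{-d/2}$, so $O(\rho^{-d}\delta^{-2})$ terms suffice. $\square$

**Lemma 3.** Let $B\subset\mathbb R^n$ be a closed ball, and let $F\in C^\infty(\mathbb R^n)$ have nonzero gradient on its zero set. There are functions $g_0,g_1,\dots$ on $B$ such that, for every $J\ge0$,
$$\Big|\sigma_\beta(F)-\sum_{j\le J}2^{-j\beta}g_j\Big|\lesssim2^{-J\beta}\,\mathbf 1\{|F|\le2^{1-J}\}.\tag{3}$$
Each $g_j$ is a sum of $O(2^{j(n-1)/2})$ pieces $\phi(A(x-c))$, where all the $\phi$ belong to one bump family and
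$$A=\big(2^jI+4^j\nabla F(c)\nabla F(c)^\top\big)^{1/2},\qquad\|A\|\gtrsim2^j.$$
Only $O(1)$ pieces of $g_j$ have their centre $c$ in any given ball of radius $2^{-j/2}$.

*Proof.* Choose a smooth $\theta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The function $\vartheta(u)=u^\beta(\theta(u)-\theta(u/2))$ is supported in $[1,4]$. Put $g_0=F^\beta\theta(F)$ and $g_j=\vartheta(2^jF)$ for $j\ge1$. The sum in (3) telescopes to $F^\beta\theta(2^JF)$, which proves (3).

Take $\chi\in C_c^\infty$ with $\sum_{i\in\mathbb Z^n}\chi(\cdot-i)=1$. Split $g_j$ into the pieces $g_j(x)\chi(2^{j/2}x-i)$. Keep those that are nonzero somewhere in $B$, and let $c$ be such a point. The claims for $j=0$ are immediate, so let $j\ge1$.

Since $|F(c)|\le2^{2-j}$, the lattice cell of a retained piece lies in $\{|F|\lesssim2^{-j/2}\}$. Comparing volumes gives the number of pieces. Also $|\nabla F(c)|\gtrsim1$ for large $j$, which gives the bound on $\|A\|$.

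On the support of a piece, $|x-c|\lesssim2^{-j/2}$ and $|F(x)-F(c)|\lesssim2^{-j}$. Taylor's formula gives $|\nabla F(c)^\top(x-c)|\lesssim2^{-j}$, so $|A(x-c)|\lesssim1$. Finally, $\|A^{-1}\|\le2^{-j/2}$ and $|A^{-1}\nabla F(c)|\le2^{-j}$. Hence $u\mapsto2^jF(c+A^{-1}u)$ has uniformly bounded derivatives on bounded sets, and the rescaled pieces form a bump family. $\square$

**Lemma 4.** In Lemma 3, let $n\ge4$, and let $\nu$ be a finite measure on $B$ with $\nu\{|F|\le h\}\lesssim h$. Then $O(\lambda^n)$ conventional neurons approximate $\sigma_\beta(F)$ within $\epsilon$ in $L^2(\nu)$. If $\nu$ is Lebesgue measure and $n\ge5$, then $O(\lambda^{n-1})$ suffice.

*Proof.* Fourier inversion in polar coordinates gives $\phi(u)=\int_{S^{n-1}}h_\omega(\omega^\top u)\,d\omega$, where
$$h_\omega(s)=(2\pi)^{-n}\operatorname{Re}\int_0^\infty\hat\phi(r\omega)e^{irs}r^{n-1}\,dr.$$
Two integrations by parts give $|h_\omega(s)|+|h_\omega''(s)|\lesssim(1+|s|)^{-2}$.

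Let $H(s)=\sigma(s+1)-2\sigma(s)+\sigma(s-1)$ be the hat function. Dyadic linear interpolation gives $h_\omega(s)=\sum_{l\ge0}\sum_{i\in\mathbb Z}c_{l,i}H(2^ls-i)$. The $c_{0,i}$ are values of $h_\omega$, and the other coefficients are bounded by second differences of step $2^{-l}$. Thus $\sum_i|c_{l,i}|\lesssim2^{-l}$.

Each piece of $g_j$ is therefore a mixture of ridge hats with $M\lesssim1$ in Proposition 1. For Lebesgue measure, a hat in direction $A\omega$ has norm $O(|A\omega|^{-1/2})$. Since $\int_{S^{n-1}}|A\omega|^{-1/2}d\omega\lesssim\|A\|^{-1/2}$, this improves to $M\lesssim2^{-j/2}$.

By (3), truncation at a suitable $2^J\asymp\lambda$ costs at most $\epsilon/2$. Summing over pieces and levels gives $M\lesssim\lambda^{(n-1)/2-\beta}$ in general, and $M\lesssim\lambda^{(n-2)/2-\beta}$ for Lebesgue measure. Proposition 1 then needs $O(M^2\lambda^{2\beta+1})$ hats. $\square$

**Theorem 1.** For every regular $F$,
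$$N_C(f,\epsilon)\lesssim\lambda^{d-1},\qquad N_Q(f,\epsilon)\lesssim\lambda^{(d-1)/2}.$$
The weights of the quadratic network can be bounded by a fixed power of $\lambda$.

**The sketch of proof.** Each piece in Lemma 3 lives on a thin ellipsoid with a single short axis. The sum of squares fixes the diameter of this ellipsoid, and the product fixes its thickness and orientation.

*Proof.* The first bound is Lemma 4. For the second, choose $2^J\asymp\lambda$.

**Step 1: Approximate each level.** Apply Lemma 2 to every piece of $g_j$, with $\delta_j=2^{-1.6(J-j)}$. Since $\det A\gtrsim2^{j(d+1)/2}$, the squared error of one piece is $O(\delta_j^22^{-j(d+1)/2})$. This error is supported within $O(2^{-j/2})$ of $c$, so the errors have bounded overlap. The error in $g_j$ is therefore $O(\delta_j2^{-j/2})$.

**Step 2: Total error and size.** Including the truncation (3), the error is
$$\lesssim\sum_{j\le J}2^{-j(\beta+1/2)}2^{-1.6(J-j)}\lesssim2^{-J(\beta+1/2)}.$$
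This is at most $\epsilon/2$ when $2^J/\lambda$ is a large enough constant. Because $(d-1)/2\ge3.5$, the number of terms is
$$\lesssim\sum_{j\le J}2^{j(d-1)/2}2^{3.36(J-j)}\lesssim\lambda^{(d-1)/2}.$$

**Step 3: Realize the terms.** Each term is a multiple of $\sigma(\rho^2-|A(x-c)-v|^2)$. The quadratic part of its argument is $-2^j|x|^2-(2^j\nabla F(c)^\top x)^2$, so Lemma 1 applies. All coefficients are polynomially bounded in $\lambda$. Taking $s$ in Lemma 1 to be a sufficiently high power of $1/\lambda$ adds an error of at most $\epsilon/2$. $\square$

### 3.3 Limits: Tilted Boundaries

We split the variables as $x=(y,z)$ and regard a function of $(y,z)$ as the kernel of an integral operator. Its $L^2$ norm $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and $\|\cdot\|_{\rm op}$ is its operator norm. Rank across such a split is a standard source of lower bounds; see [17]. A quadratic neuron can have infinite rank, but its projection onto polynomials has small rank.

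**Lemma 5.** Let $Y\subset\mathbb R^n$ be a cube, and let $\pi:\mathbb R^n\to\mathbb R^t$ be a polynomial map of degree at most two. Among polynomials of degree at most $k\ge1$, those orthogonal in $L^2(Y)$ to every bounded Borel function of $\pi$ form a subspace of codimension at most $Ck^t$. The constant depends only on $n$ and $t$.

The proof adapts Bernstein's dimension count for integrals of holonomic distributions [18].

*Proof.* Let $\Gamma_k^0$ be the complex span of the distributions
$$\partial_y^\alpha\big(y^{\alpha'}e^{i\tau^\top\pi(y)}\mathbf 1_Y(y)\big),\qquad|\alpha|+|\alpha'|\le k,$$
in the variables $(y,\tau)\in\mathbb R^n\times\mathbb R^t$. By the Leibniz rule, each is a combination of terms $e^{i\tau^\top\pi}\tau^{a}y^{b}\partial^{c}\mathbf 1_Y$ with $|a|,|b|,|c|\le k$. In one variable, the distributions $y^b\partial^c\mathbf 1_{[u,v]}$ with $b,c\le k$ span at most $3k+1$ dimensions. Hence
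$$\dim\Gamma_k^0\le(k+1)^t(3k+1)^n.$$

Let $\Gamma_k^l$ be the image of $\Gamma_k^0$ after integrating out $y_1,\dots,y_l$. These spaces increase with $k$. The derivative $\partial/\partial y_{l+1}$ maps $\Gamma_{k-1}^l$ into $\Gamma_k^l$. It is injective because the distributions have compact support in $y_{l+1}$, and integration in $y_{l+1}$ kills its image. Therefore
$$\dim\Gamma_k^{l+1}\le\dim\Gamma_k^l-\dim\Gamma_{k-1}^l.$$
Summing over the indices $k+1,\dots,2k$ gives $k\dim\Gamma_k^{l+1}\le\dim\Gamma_{2k}^l$. After $n$ steps, $\dim\Gamma_k^n\le Ck^t$.

The map $P\mapsto\int_YP(y)e^{i\tau^\top\pi(y)}dy$ sends polynomials of degree at most $k$ into $\Gamma_k^n$. If $P$ is in its kernel, the image of the measure $P\mathbf 1_Y\,dy$ under $\pi$ has zero Fourier transform. That image therefore vanishes, and $P$ is orthogonal to all bounded Borel functions of $\pi$. $\square$

**Definition 3 (Interaction matrix).** For a smooth $F(y,z)$, put
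$$\mathcal J=\begin{pmatrix}F&\nabla_z^\top F\\ \nabla_yF&\nabla_y\nabla_z^\top F\end{pmatrix}.$$

This matrix and the next lemma come from the theory of rotational curvature [19, Ch. XI]. We include the short proof.

**Lemma 6.** Let $\psi(u)=\int\theta(s)e^{isu}ds$ with $\theta\in C_c^\infty(\mathbb R\setminus\{0\})$. Let $a\in C_c^\infty$, and suppose $\operatorname{rank}\mathcal J\ge\kappa$ on the support of $a$. Then $\|a\,\psi(\mu F)\|_{\rm op}\lesssim\mu^{-\kappa/2}$ for $\mu\ge1$.

*Proof.* Take $b\in C_c^\infty((1,2))$ with integral one. Then
$$\psi(\mu F)=\iint e^{i\mu\xi\zeta F}\,\theta(\xi\zeta)\,\xi b(\xi)\,d\xi\,d\zeta.$$
The mixed Hessian of $\xi\zeta F(y,z)$ between $(\xi,y)$ and $(\zeta,z)$ is $\operatorname{diag}(1,\xi I)\,\mathcal J\operatorname{diag}(1,\zeta I)$. Its rank is at least $\kappa$ on the support of the amplitude. Apply Proposition 3 to functions that are constant in $\xi$ and $\zeta$ on that support. $\square$

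**Theorem 2.** Let $F$ be smooth on a neighbourhood $U$ of $x_0=(y_0,z_0)$. Suppose $F(x_0)=0$, $\nabla_zF(x_0)\ne0$ and $\operatorname{rank}\mathcal J(x_0)=\kappa$. Let
$$g(y,z)=\sum_{i=1}^mG_i(\pi_i(y),z),$$
where each $\pi_i$ is a polynomial map of degree at most two into $\mathbb R^t$, and each $G_i$ is locally bounded and Borel. If $\|\sigma_\beta(F)-g\|_{L^2(U)}\le\epsilon$, then
$$m\gtrsim\lambda^{\kappa-1-t}.$$

**The sketch of proof.** A finite difference in $z$ isolates the part of the target at scale $1/\lambda$ and preserves the form of $g$. This part is close to a polynomial of degree $\lambda$ in $y$, and its energy is spread over at least order $\lambda^{\kappa-1}$ singular directions. By Lemma 5, each summand of $g$ reaches only $O(\lambda^t)$ directions.

*Proof.* Write $f=\sigma_\beta(F)$.

**Step 1: Decompose the target.** Choose a unit vector $e$ in the $z$-space with $\partial_eF(x_0)>0$. Choose closed cubes $Y,Z'$ centred at $y_0,z_0$, with $Y\times Z'$ in the interior of $U$. Make them so small that $\partial_eF\ge c_0>0$ and $\operatorname{rank}\mathcal J\ge\kappa$ near $Y\times Z'$.

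Let $K$ be a real Schwartz function with $\hat K\in C_c^\infty$ equal to one near zero. Put $S=\sigma_\beta*K$ and $\psi(u)=S(u)-2^\beta S(u/2)$. Since $\hat\sigma_\beta$ is smooth away from zero, $\hat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$. Telescoping gives, in $L^2(Y\times Z')$,
$$f=\sum_{j\ge0}f_j,\qquad f_0=S(F),\qquad f_j=2^{-j\beta}\psi(2^jF)\quad(j\ge1).$$
For $j\ge1$, the derivative $\partial^\alpha f_j$ is a sum of terms $2^{j(l-\beta)}\psi^{(l)}(2^jF)$, $l\le|\alpha|$, multiplied by fixed smooth functions. Integration along $e$ and Lemma 6 give, on $Y\times Z'$,
$$\|\partial^\alpha f_j\|_2\lesssim2^{j(|\alpha|-\beta-1/2)},\qquad\|\partial^\alpha f_j\|_{\rm op}\lesssim2^{j(|\alpha|-\beta-\kappa/2)}.\tag{4}$$

**Step 2: Isolate one scale.** Let $Z$ be the cube concentric with $Z'$ and half as large. Fix an integer $N>\beta+\kappa/2$; note that $\kappa\ge1$. For small $h>0$, define on $Y\times Z$
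$$\Delta u(y,z)=\sum_{l=0}^N(-1)^{N-l}\binom Nl u(y,z+lhe).$$
For smooth $u$, this is $h^N$ times an average of translates of $\partial_e^Nu$. Hence (4) gives
$$\|\Delta f\|_{\rm op}\lesssim\sum_j\min\{1,(2^jh)^N\}\,2^{-j(\beta+\kappa/2)}\lesssim h^{\beta+\kappa/2}.\tag{5}$$
Let $\Pi_k$ act in $y$. Proposition 2 and (4) give
$$\|(I-\Pi_k)\Delta f\|_2\lesssim\sum_j\min\{1,(2^j/k)^N\}\,2^{-j(\beta+1/2)}\lesssim k^{-\beta-1/2}.\tag{6}$$

The set where $c_0h/2<F(y,z+Nhe)<c_0h$ has measure $\gtrsim h$ in $Y\times Z$. On this set $F(y,z+lhe)<0$ for all $l<N$, so only the last term of $\Delta f$ is nonzero. Therefore
$$\|\Delta f\|_2\gtrsim h^{\beta+1/2}.\tag{7}$$

**Step 3: Remove the network.** Intersect the subspaces given by Lemma 5 for $\pi_1,\dots,\pi_m$. The orthogonal projection onto this intersection is $\Pi_k-P$, where $P$ is an orthogonal projection of rank at most $Cmk^t$. It annihilates $\Delta g(\cdot,z)$ for every $z$. Thus
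$$2^N\epsilon\ge\|(\Pi_k-P)\Delta f\|_2\ge\|\Delta f\|_2-\|(I-\Pi_k)\Delta f\|_2-\sqrt{Cmk^t}\,\|\Delta f\|_{\rm op}.$$
Take $k=\lceil\lambda\rceil$ and $h=C_1/\lambda$. By (6) and (7), the first two terms on the right total at least $(2^N+1)\epsilon$ when $C_1$ is a large constant. Now (5) gives
$$\sqrt{m\lambda^t}\,\lambda^{-\beta-\kappa/2}\gtrsim\lambda^{-\beta-1/2},$$
which is the claim. $\square$

We will use an elementary *pairing fact*. If no value occurs more than $n-s$ times among $n$ real numbers, and $2s\le n$, then there are $s$ disjoint pairs of unequal numbers. To see this, sort the numbers and pair position $i$ with position $i+n-s$ for $i\le s$.

**Theorem 3 (Square-root law).** Let $F$ be regular.

1. If all principal curvatures are nonzero at some point of $\Sigma$, then $N_C(f,\epsilon)\asymp\lambda^{d-1}$.
2. If no principal curvature has multiplicity above $d/2$ at some point of $\Sigma$, then for almost every $R\in SO(d)$,
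$$\lambda^{\lfloor d/2\rfloor-3}\lesssim N_Q(f\circ R,\epsilon)\lesssim\lambda^{(d-1)/2}.$$

The lower bounds hold with arbitrary weights, and each neuron may have its own locally bounded Borel activation. Under both hypotheses, almost every rotated target satisfies
$$\lambda^{-3}\sqrt{N_C}\lesssim N_Q\lesssim\sqrt{N_C}.$$

*Proof.* The upper bounds are Theorem 1. In each part, let $x_0$ be the given point.

**Step 1: Conventional neurons.** Apply Theorem 2 to $F(y+z)$ near $(x_0,0)\in\mathbb R^d\times\mathbb R^d$. The substitution $x=y+z$ increases the local $L^2$ error by at most a constant factor. The determinant of $\mathcal J$ is $-|\nabla F|^2$ times the determinant of $\nabla^2F$ restricted to the tangent space. Hence $\kappa=d+1$. A conventional neuron depends on $y$ through one linear feature, so $t=1$.

**Step 2: One good orientation.** Put $s=\lfloor d/2\rfloor$. By the pairing fact, an orthonormal basis of principal directions contains $s-1$ disjoint pairs $(v_i,u_i)$ with unequal curvatures. Let $u_s$ be an unused principal direction, and let $v_s$ be the unit normal. Take $(v_i+u_i)/\sqrt2$ as the $y$-axes and $(v_i-u_i)/\sqrt2$ as the first $s$ of the $z$-axes. If $d$ is odd, the remaining direction is one more $z$-axis.

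At $x_0$, the first row of $\mathcal J$ has its only nonzero entry in position $z_s$. The first column has its only nonzero entry in position $y_s$. The block $(F_{y_iz_j})_{i,j<s}$ is diagonal, and its entries are nonzero multiples of the curvature differences. So the leading minor of order $s+1$ is nonzero. Reversing an axis if necessary makes this change of coordinates a rotation.

**Step 3: Almost every orientation.** The same minor, computed for $F\circ R$ at $R^{-1}x_0$, is a polynomial in $R$. It does not vanish identically on the connected analytic manifold $SO(d)$, so it is nonzero almost everywhere. For such $R$, we have $\kappa=s+1$ and $\nabla_z(F\circ R)\neq0$ at that point.

The neuron (2) depends on $y$ through three features: the $y$-parts of $w_1^\top x$, $w_2^\top x$ and $w_3^\top(x\odot x)$. Theorem 2 with $t=3$ gives $m\gtrsim\lambda^{s-3}$. $\square$

**Corollary 1.** For $d\ge14$, the quadratic Barron space $\mathcal B_2^{(2)}$ of [1] on $\Omega$ is not rotation invariant. Almost every rotation of the neuron (1) lies outside it.

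*Proof.* By [1, Theorem 3], every member of $\mathcal B_2^{(2)}$ is approximated by $m$ quadratic neurons with squared error $O(1/m)$. With $\beta=1$, this means $N_Q\lesssim\lambda^3$. At $(a_1,0,\dots,0)$, the ellipsoid of (1) has the distinct principal curvatures $a_1/a_i^2$, $i\ge2$. Theorem 3 gives $N_Q\gtrsim\lambda^4$ for almost every rotation. $\square$

**Remark 1.** A product neuron of [5], [6] depends on at most three linear features. Step 1 with $t=3$ shows that order $\lambda^{d-3}$ such neurons are necessary. The product alone therefore lowers the exponent by at most two. Combined with the sum of squares, it halves the exponent.

### 3.4 Efficiency: Quadrics

We now describe the passage from a sphere to a generic ellipsoid.

**Definition 4 (Off-diagonal ranks).** For a symmetric matrix $W$, let $r(W)$ be the least rank of $W-D$ over diagonal matrices $D$. Let $s(W)$ be the largest rank of a submatrix $W[S,T]$ with $S\cap T=\emptyset$.

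These are the essential rank and the disjoint rank compared by Karam [20]. For completeness we prove the matrix comparison that we need.

**Lemma 7.** $s(W)\le r(W)\le3s(W)$.

*Proof.* The first inequality is immediate. Let $W[S,T]$ be nonsingular of order $s=s(W)$, with $S,T$ disjoint. For distinct $i,j\notin S\cup T$, maximality forces
$$W_{ij}=W[i,T]\,W[S,T]^{-1}\,W[S,j].$$
Choose $D$ so that $W-D$ also satisfies this identity when $i=j$. Then $(W-D)[T^c,S^c]$ has rank $s$. Restoring $s$ rows and $s$ columns gives rank at most $3s$. $\square$

**Theorem 4.** Let $F(x)=x^\top Wx+w^\top x+b$ be regular.

1. We have
$$\lambda^{s(W)-4}\lesssim N_Q(f,\epsilon)\lesssim\lambda^{\max\{r(W),3\}+1}.$$
2. Let the most repeated eigenvalue of $W$ have multiplicity $d-r_0$, and put $r_*=\min\{r_0,\lfloor d/2\rfloor\}$. For almost every $R\in SO(d)$,
$$\lambda^{r_*-4}\lesssim N_Q(f\circ R,\epsilon)\lesssim\lambda^{\max\{r_*,3\}+1}.$$

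**The sketch of proof.** A quadratic network can treat the whole diagonal part as one input variable. The off-diagonal part appears inside the interaction matrix.

*Proof.* **Step 1: Lower bound.** Split the coordinates so that $W[S,S^c]$ has rank $s(W)$. The matrix $\mathcal J$ contains $2W[S,S^c]$, so $\kappa\ge s(W)$ at any $x_0\in\Sigma$. Exchanging $y$ and $z$ if necessary gives $\nabla_zF(x_0)\ne0$. Apply Theorem 2 with $t=3$.

**Step 2: Upper bound.** Put $r=\max\{r(W),3\}$. Write $W=D+\sum_{i\le r}\pm v_iv_i^\top$, allowing zero vectors, and define
$$T(x)=\big(v_1^\top x,\dots,v_r^\top x,\;x^\top Dx+w^\top x+b\big).$$
Then $F=\tilde F\circ T$, where $\tilde F(u)=\sum_{i\le r}\pm u_i^2+u_{r+1}$ has no critical points. Let $\nu$ be the image of Lebesgue measure on $\Omega$ under $T$. Regularity of $F$ gives $\nu\{|\tilde F|\le h\}\lesssim h$.

By Lemma 4, $O(\lambda^{r+1})$ conventional neurons approximate $\sigma_\beta(\tilde F)$ within $\epsilon$ in $L^2(\nu)$. Composed with $T$, each becomes a neuron (2) with $w_2=0$ and $b_2=1$.

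**Step 3: Generic orientation.** Subtracting a multiple of the identity shows that $r(R^\top WR)\le r_0$. Part 1 and Theorem 1 together give the upper bound.

For the lower bound, use the pairing fact to form $r_*$ pairs of orthonormal eigenvectors with unequal eigenvalues. Rotating each pair by $45^\circ$ produces a nonsingular off-diagonal block of order $r_*$. Its determinant is a polynomial in the rotation, so $s(R^\top WR)\ge r_*$ almost everywhere. $\square$

**Remark 2.** The hyperspheres tested in [1] have $r_0=0$. Up to a bounded error, each axis of a tilted ellipsoid that differs from the most common length adds one to the exponent, until the exponent saturates at $d/2$. For an arbitrary orientation, Lemma 7 and part 1 determine the exponent within a factor of three and an additive constant.

### 3.5 Limits: Other Neuron Designs

Theorem 3 exploits the diagonal form of the sum of squares. A different design might be expected to do better. We show that economical designs do not.

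**Definition 5 (Design).** A *design of dimension $p\ge1$* is a semialgebraic set $\mathcal M$ of symmetric matrices, of dimension at most $p$, that is closed under multiplication by real scalars. Its neurons are $\sigma(x^\top Mx+v^\top x+c)$, with $M\in\mathcal M$ and arbitrary $v,c$.

Any neuron whose matrix depends polynomially on $p-1$ parameters belongs to such a design.

**Theorem 5.** Let $\mathcal M$ be a design of dimension $p$, and put $k=\lceil\sqrt{2p}\rceil$. The following holds for all symmetric $W$ outside a closed null set.

Let $F(x)=x^\top Wx+w^\top x+b$ be regular, and fix $\gamma,\eta>0$. Suppose a network $g$ of $m$ neurons of this design has $\|f-g\|_{L^2(\Omega)}\le\epsilon$. Suppose its output weights and polynomial coefficients are at most $\lambda^\gamma$ in absolute value. Then
$$m\gtrsim\lambda^{(d-1-k)/2-\eta}.$$

**The sketch of proof.** Divide $\Sigma$ into patches of diameter slightly above $\lambda^{-1/2}$. A neuron can help on a patch only if its gradient is nearly parallel to $\nabla F$ there. For generic $W$, this happens on few patches. The remaining patches carry a test function that detects the target and is almost orthogonal to the network.

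*Proof.* We may assume $k<d-1$ and $m\le\lambda^d$.

**Step 1: Choose the exceptional set.** The symmetric matrices of rank at most $d-k$ have codimension $k(k+1)/2>p$. Their sum with $\mathcal M$ is a semialgebraic set of positive codimension, so its closure is null. This is the dimension count behind Ledermann's bound [21]. Let $W$ lie outside this closure, at distance $c_0>0$ in operator norm. Then, for every $M\in\mathcal M$,
$$\text{at most }k-1\text{ eigenvalues of }W-M\text{ have modulus below }c_0.\tag{8}$$

**Step 2: Count spoiled patches.** Rescale each nonzero pre-activation $q$ so that $\sup_\Omega|q|=1$. Then $|\nabla q|\lesssim1$ on $\Omega$, and the output weights are $O(\lambda^{2\gamma})$.

Fix a small ball $U$ centred on $\Sigma$, with closure in $\Omega$, such that $F$ can serve as one coordinate near $\overline U$. Put $\delta=\lambda^{-1/2+\eta'}$ with $0<\eta'<1/2$. Let $\mathcal C$ be a maximal $\delta$-separated subset of $\Sigma$ in the concentric ball of half the radius. Then $|\mathcal C|\asymp\delta^{-(d-1)}$.

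Put $\gamma'=2\gamma+d+3$. Say that $q$ *spoils* $c\in\mathcal C$ if
$$|\nabla F(x)-\tau\nabla q(x)|\le\delta\quad\text{for some }|x-c|\le\delta\text{ and }|\tau|\le\lambda^{\gamma'}.$$
In that case $|\tau\nabla q(x)|\asymp1$, and so $|\tau|\gtrsim1$. Round $\tau$ to the nearest number $\tau_0=\pm(1+\delta)^i$, $i\in\mathbb Z$. There are $O(\delta^{-1}\log\lambda)$ possible values of $\tau_0$, and
$$|\nabla F(x)-\tau_0\nabla q(x)|\lesssim\delta.$$

Let $M$ be the matrix of $q$. The affine map $\nabla F-\tau_0\nabla q$ has linear part $2(W-\tau_0M)$. By (8), $x$ and hence $c$ lie within $O(\delta)$ of an affine subspace of dimension $k-1$ that depends only on $q$ and $\tau_0$. This neighbourhood contains $O(\delta^{-(k-1)})$ points of $\mathcal C$. Thus one neuron spoils $O(\delta^{-k}\log\lambda)$ points.

We will show that at least half of $\mathcal C$ is spoiled by some neuron. This gives $m\gtrsim\delta^{-(d-1-k)}/\log\lambda$, and the theorem follows by taking $\eta'$ small. Suppose instead that the set $\mathcal C'$ of unspoiled points contains more than half of $\mathcal C$.

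**Step 3: Construct the test function.** Choose a smooth $\chi\ge0$, supported in $\{|u|<1/2\}$ and equal to one near zero. Put $a_c(x)=\chi((x-c)/\delta)$. These functions have disjoint supports.

Choose a smooth even $\theta$, supported in $1\le|s|\le2$, with integral one. Put
$$\Psi(u)=\int\theta(s)e^{isu}ds,\qquad\psi=(-1)^{\beta+1}\Psi^{(\beta+1)}.$$
Integration by parts gives $\int\sigma_\beta\psi=\Psi(0)=1$. Let $\mu=c_1\lambda$, where $c_1$ is a small constant, and define
$$\Phi=\sum_{c\in\mathcal C'}a_c\,\psi(\mu F).$$

Let $A_c$ be the density of the image of $a_c\,dx$ under $F$. Using $F$ as a coordinate gives $A_c(0)\gtrsim\delta^{d-1}$, $A_c\lesssim\delta^{d-1}$ and $|A_c'|\lesssim\delta^{d-2}$. Therefore
$$\int f\,a_c\,\psi(\mu F)\,dx=\mu^{-\beta-1}\big(A_c(0)+O(\delta^{d-2}/\mu)\big).$$
Since $\mu\delta\to\infty$, we obtain
$$\langle f,\Phi\rangle\gtrsim\mu^{-\beta-1},\qquad\|\Phi\|_2\lesssim\mu^{-1/2},\tag{9}$$
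with constants independent of $c_1$.

**Step 4: Test the network.** On $[-1,1]$, $\sigma$ agrees with a translate of the hat function. Hence $\sigma(q)=\int\varrho(\xi)e^{-i\xi q}d\xi$ on $\Omega$, with $|\varrho(\xi)|\lesssim(1+|\xi|)^{-2}$. The range $|\xi|>\lambda^{\gamma'}$ contributes $O(\lambda^{-\gamma'})$ to $\langle\sigma(q),\Phi\rangle$. The rest is a sum over $c\in\mathcal C'$ of superpositions, of bounded mass, of the integrals
$$\int a_ce^{i\varphi}dx,\qquad\varphi=s\mu F-\xi q,\quad1\le|s|\le2,\quad|\xi|\le\lambda^{\gamma'}.$$

Since $c$ is unspoiled, $|\nabla\varphi|\ge\mu\delta$ on the ball $|x-c|\le\delta$. The map $\nabla\varphi$ is affine, so the image of this ball is convex. Let $e$ be the unit vector pointing to the point of that image nearest the origin. Then $\partial_e\varphi\ge\mu\delta$ throughout the ball.

The function $\partial_e\varphi$ is affine and positive there. Hence $|\partial_e^2\varphi|\le2\delta^{-1}\partial_e\varphi$ on the support of $a_c$, and
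$$|\partial_e^l(1/\partial_e\varphi)|\lesssim\delta^{-l}(\mu\delta)^{-1}\qquad(l\ge0).$$
Integrating by parts $N$ times along $e$ bounds the integral by $O(\delta^d(\mu\delta^2)^{-N})$. Since $\mu\delta^2=c_1\lambda^{2\eta'}$, a large fixed $N$ gives $|\langle\sigma(q),\Phi\rangle|=O(\lambda^{-\gamma'})$. Consequently,
$$|\langle g,\Phi\rangle|=O(m\lambda^{2\gamma-\gamma'})=O(\lambda^{-3})=o(\mu^{-\beta-1}).$$

Together with (9), this yields
$$\epsilon\ge\frac{\langle f-g,\Phi\rangle}{\|\Phi\|_2}\ge c_2\,\mu^{-\beta-1/2}=c_2\,c_1^{-\beta-1/2}\,\epsilon,$$
where $c_2>0$ does not depend on $c_1$. For small $c_1$ this is a contradiction. $\square$

**Remark 3.** If $p=o(d^2)$, the exponent in Theorem 5 is $(1/2-o(1))d$. Theorem 1 attains $(d-1)/2$ with $3d+3$ parameters per neuron and polynomially bounded weights. In this setting, lowering the exponent by a fixed proportion requires a fixed proportion of all the entries of a full quadratic form.

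## 4 Discussion and Conclusion

We have measured the efficiency of the quadratic neuron on boundaries that are not aligned with its formula. Rotating a single neuron can destroy the dimension-free rate. What remains is a square-root saving in the number of neurons. Since each neuron has only $3d+3$ parameters, the exponent of the parameter count is halved as well. Up to a factor $\lambda^3$, a generic ellipsoid is already as hard for these networks as any smooth boundary.

The results concern one hidden layer and fixed $d\ge8$ as $\epsilon\to0$, so they do not bear directly on the planar segmentation experiments of [1]. A learned linear layer in front of the network removes the obstruction for a single quadric, at a cost of order $d^2$ parameters.

Three questions remain open. The first is the exact exponent between $\lfloor d/2\rfloor-3$ and $(d-1)/2$. The second is the correct exponent for quadrics in special orientations. The third is whether Theorem 5 holds without a bound on the weights.
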